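# ESTIMATING NORMAL AND BINOMIAL MEANS IN A CONVEX SET: WHAT DOES ROBUST BAYES COST?

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistician who holds a family of priors and minimizes the maximum posterior regret under squared error reports the epicenter of the Bayes estimates, that is, the center of the smallest ball containing them. Zen and DasGupta concluded from the one dimensional Binomial problem that this rule behaves well unless the family contains unreasonable priors, and they asked about higher dimensions. We determine the order of its worst risk for a normal mean in any closed convex set, and for Binomial probabilities in any closed convex set bounded away from 0 and 1.

Suppose every Bayes rule of the family has maximum risk at most $\rho$. However large the family, the epicenter then has risk at most a constant times $\min\{D^2,\rho+w(\sqrt\rho)\}$, where $D$ is the diameter and $w$ the local mean width of the parameter set. Every prior whose Bayes rule has maximum risk $\rho$ lies in a convex family, with risks of order at most $\rho$, that attains this bound. In a $d$ dimensional normal example, every Bayes rule of the family beats the epicenter at every parameter value by a factor of order $\sqrt d$, the largest order possible. For normal problems with an unrestricted coordinate we also identify the epicenter for standard families. Under $\varepsilon$-contamination of any proper prior, it is the maximum likelihood estimate up to a logarithmic error.

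## 1. Introduction

**1.1. The Basic Problem.** A family $\Gamma$ of priors yields a set of Bayes actions for each observation, and one of them must be recommended. Zen and DasGupta (1993) asked whether the resulting rule keeps the virtues of a real Bayes rule. For one Binomial parameter they showed that the midpoint of the Bayes estimates is often Bayes and admissible. From plots of its risk they drew a general moral: the rule is safe if the priors are reasonable. They closed by pointing to epicenters in higher dimensions as perhaps the more important problem. Related work includes DasGupta and Studden (1989) on particular families for a normal mean, and Ríos Insua, Ruggeri and Vidakovic (1995) and Jafari Jozani and Jafari Tabrizi (2013) on posterior regret for a real parameter.

We ask when the moral is true. We call a prior reasonable if its own Bayes rule has small maximum risk. The difficulty is that each Bayes rule may go wrong on its own rare set of samples. In a large family these sets can cover most of the sample space, and the epicenter is determined by the most extreme actions.

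**1.2. The Selection Criterion.** A prior is a nonzero measure $\pi$ on the parameter set $\Theta$ whose marginal density $m_\pi$ is finite everywhere. It is proper if its mass is finite. Write $\pi_x$ for the posterior, $\delta_\pi(x)$ for its mean, and
$$S(x)=\{\delta_\pi(x):\pi\in\Gamma\}.$$
The posterior regret of an action $y$ under $\pi$ is $|y-\delta_\pi(x)|^2$. The minimax action $\delta_M(x)$ is therefore the center of the smallest closed ball containing $S(x)$. Denote the radius of this ball by $\operatorname{rad}S(x)$. The center is a convex combination of points of $\overline{S(x)}$ on the bounding sphere, so
$$\sup_{u\in S(x)}|u-y|^2\ \ge\ \operatorname{rad}S(x)^2+|y-\delta_M(x)|^2\quad\text{for all }y. \tag{1.1}$$

A *selection* is any estimator whose value lies in the closed convex hull of $S(x)$. Examples are $\delta_M$, the conditional $\Gamma$-minimax rule, and every empirical Bayes posterior mean whose prior is chosen from $\Gamma$. Put
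$$R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2,\qquad \rho(\delta)=\sup_{\theta\in\Theta}R(\theta,\delta),\qquad \rho(\Gamma)=\sup_{\pi\in\Gamma}\rho(\delta_\pi).$$

**1.3. The Specific Problem.** Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter $0<D\le\infty$. We consider two models.

- **(N)** $X\sim N_d(\theta,I)$.
- **(B)** $X_1,\dots,X_d$ are independent Bernoulli$(\theta_j)$ variables, and $\Theta\subset[\gamma,1-\gamma]^d$ for a fixed $\gamma>0$.

Repeating coordinates in (B) gives independent Bin$(n_j,\theta_j)$ observations with loss $\sum n_j(\delta_j-\theta_j)^2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in (N) and depend only on $\gamma$ in (B).

Let $\xi$ be a standard normal vector in (N), and a vector of independent symmetric signs in (B). With $B(\theta,t)$ the closed ball, define
$$W(T)=E\sup_{s\in T}\langle s,\xi\rangle,\qquad w(t)=\sup_{\theta\in\Theta}W(\Theta\cap B(\theta,t)).$$
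Convexity of $\Theta$ gives
$$w(\lambda t)\le\lambda w(t)\quad\text{for }\lambda\ge1. \tag{1.2}$$

Local widths are known to govern least squares in (N) (Chatterjee (2014), Prasadan and Neykov (2024)), whereas local entropy governs the minimax risk (Neykov (2023)). Mourtada (2023) found a parallel contrast between worst case and average regret in Gaussian coding. Our results show that this contrast also separates robust Bayes from real Bayes.

**1.4. Discussion on the Families of Priors.** We first allow $\Gamma$ to be arbitrary. The general theorem of Donnet, Rivoirard, Rousseau and Scricciolo (2018) on data dependent priors restricts the covering numbers of the hyperparameter set and imposes prior mass conditions. We need neither. In exchange, we work in the two models above and assume a risk bound over all of $\Theta$.

Sharpness is shown with contaminations confined to a small ball. We then consider the $L^p$ perturbations of Gustafson (1996). These run from ordinary $\varepsilon$-contamination (Berger and Berliner (1986)) to the intervals of measures of DeRobertis and Hartigan (1981). Two further families give inadmissibility in a strong form.

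**1.5. Description of Results.** The main result consists of Theorems 2.1.5 and 2.2.1, which hold in both models. If $\rho(\Gamma)=\rho<\infty$, every selection has maximum risk at most a constant times
$$\min\{D^2,\ \rho+w(\sqrt\rho)\}. \tag{1.3}$$
In fact, all the posteriors contract simultaneously at this squared rate. Conversely, every prior with $\rho(\delta_\pi)=\rho$ belongs to a convex family with $\rho(\Gamma)\le C\rho$ whose epicenter has maximum risk of order (1.3). For compact parameter sets this gives a necessary and sufficient condition for robust Bayes always to inherit the minimax rate from its priors (Corollary 2.2.3).

The remaining results concern (N). Theorem 2.3.1 assumes that one coordinate is unrestricted. It identifies the epicenter, up to a logarithmic error, with the maximum likelihood estimate under $\varepsilon$-contamination. For $L^p$ perturbations of a log-concave prior that is flat in the free coordinate, it identifies the epicenter in the same sense with the posterior mean for the likelihood raised to the power $p/(p-1)$. For $p=\infty$ the identity is exact.

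Theorem 2.4.1 gives, on $\mathbb R^d$ with $d\ge3$, a family whose generalized Bayes rules are all admissible and dominate $X$, while $X$ dominates the epicenter. Theorem 2.4.2 gives domination by a factor of order $\sqrt d$ on a cylinder.

## 2. Main Results

**2.1. Arbitrary Families.** In both models the density $p_\theta(x)$ is a fixed function of $x$ times $\exp\{\langle\eta(\theta),x\rangle-\psi(\theta)\}$. Here $\eta$ is the identity in (N) and the coordinatewise logit in (B). Under $P_\theta$ we write $Z=X-\theta$. The standard probability inequalities used below are in Boucheron, Lugosi and Massart (2013).

**Lemma 2.1.1.** *Let $\theta,s\in\Theta$.*

*(i) $|\eta(s)-\eta(\theta)|\le C|s-\theta|$ and $\langle\eta(s)-\eta(\theta),s-\theta\rangle\ge|s-\theta|^2$.*

*(ii) $E_\theta(p_s/p_\theta)^2\le e^{C|s-\theta|^2}$ and $\mathrm{KL}(P_\theta\|P_s)\le C|s-\theta|^2$.*

*(iii) Let $\emptyset\ne T\subset\Theta\cap B(\theta,t)$, and let $f=\sup_{s\in T}\langle\eta(s)-\eta(\theta),\pm Z\rangle$ with either sign. Then*
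$$cW(T)\le Ef\le CW(T),\qquad Ee^{\lambda(f-Ef)}\le e^{C\lambda^2t^2}\quad(\lambda\in\mathbb R).$$
*The last inequality also holds for $f=\sup_{s\in T}\langle s-\theta,\xi\rangle$.*

Proof: Parts (i) and (ii) are direct calculations.

The bounds on $Ef$ are trivial in (N). In (B), $\pm Z_j$ lies between $\gamma\xi_j$ and $\xi_j$ in the convex order, so $Ef$ lies between $\gamma W(\eta(T))$ and $W(\eta(T))$. The contraction principle says that a map acting on each coordinate by an $L$-Lipschitz function multiplies $W$ by at most $L$. Apply it to $\eta$ and to its inverse.

The last inequality is the concentration inequality for convex Lipschitz functions of a normal vector or of independent bounded variables. ∎

The next lemma uses the usual packing and chaining arguments.

**Lemma 2.1.2.** *Let $a>0$ and $D>4a$, and suppose that some estimator has $\rho(\delta)\le a^2$. Put $b^2=a^2+w(a)$. For every $\theta\in\Theta$:*

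*(i) $a\ge c$.*

*(ii) If $0<\lambda\le1$ and $\lambda t\ge4a$, every $\lambda t$-separated subset of $\Theta\cap B(\theta,t)$ has at most $e^{Ca^2/\lambda^2}$ points.*

*(iii) $w(b)\le Cb^2$.*

*(iv) $E_\theta H_\theta(Z)\le Cb^2$, where*
$$H_\theta(z)=\sup_{s\in\Theta}\Big\{|\langle\eta(s)-\eta(\theta),z\rangle|-\tfrac1{40}|s-\theta|^2\Big\}.$$

Proof: Let $A_s=\{|\delta(X)-s|<2a\}$. Then $P_s(A_s)\ge3/4$, so Cauchy–Schwarz gives
$$P_\theta(A_s)\ge\tfrac9{16}e^{-C|s-\theta|^2}. \tag{2.1}$$
The events $A_s$ belonging to $4a$-separated points are disjoint. For two points $s,\theta$ at distance $4a$, the left side of (2.1) is thus at most $1/4$. This proves (i).

For (ii), shrink the set toward $\theta$ by the factor $4a/(\lambda t)$. It becomes a $4a$-separated subset of $\Theta\cap B(\theta,4a/\lambda)$. Sum (2.1) over it, and use (i) to absorb the factor $16/9$.

For (iii), let $t\ge8a$. By (ii), $\Theta\cap B(\theta,t)$ is a union of at most $e^{Ca^2}$ pieces, each within $t/2$ of a point of $\Theta$. On each piece, the supremum of $\langle s-\theta,\xi\rangle$ has mean at most $w(t/2)$ and is sub-Gaussian with scale $Ct$. Taking the maximum over pieces gives $w(t)\le w(t/2)+Cat$. Iteration and (1.2) yield $w(t)\le8w(a)+Cat$ for all $t>0$. Take $t=b$.

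For (iv), let $f_j$ be the supremum of $|\langle\eta(s)-\eta(\theta),Z\rangle|$ over $\Theta\cap B(\theta,jb)$. By Lemma 2.1.1(iii), (1.2), (i) and (iii), we have $(Ef_j^4)^{1/4}\le Cjb^2$. Also
$$H_\theta(Z)\le f_1+\sum_{j\ge2}\big(f_j-(j-1)^2b^2/40\big)_+ .$$
Since $(f-y)_+\le f^4/y^3$ for $y>0$, the $j$th term has mean at most $Cb^2/j^2$. ∎

**Lemma 2.1.3.** *If $\rho(\delta_\pi)\le a^2$ and $D>4a$, then for all $\theta\in\Theta$,*
$$E_\theta\int|s-\theta|^2\,\pi_X(ds)\le Cb^2.$$

Proof: The left side is $R(\theta,\delta_\pi)+E_\theta\operatorname{tr}\operatorname{Cov}(\pi_X)$. We claim that
$$E_\theta\operatorname{tr}\operatorname{Cov}(\pi_X)\le C\,E_\theta\langle\eta(\delta_\pi(X))-\eta(\theta),Z\rangle. \tag{2.2}$$
The expectation on the right is at most $E_\theta H_\theta(Z)+a^2/40$, so the claim suffices.

In (N), the posterior variance of $s_j$ is $\partial\delta_{\pi,j}/\partial x_j$, and (2.2) is Stein's identity.

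In (B), condition on all coordinates except $X_j$. Let $\mu_j$ and $v_j$ be the posterior mean and variance of $s_j$ given those coordinates. Then
$$\delta_{\pi,j}=\mu_j+\frac{v_j}{\mu_j}\ \text{ if }X_j=1,\qquad \delta_{\pi,j}=\mu_j-\frac{v_j}{1-\mu_j}\ \text{ if }X_j=0. \tag{2.3}$$
Hence the $j$th term of the inner product in (2.2) has conditional mean at least $\theta_j(1-\theta_j)v_j$. The full posterior has density at most $1/\gamma$ relative to the posterior omitting $X_j$. Its variance for $s_j$ is therefore at most $v_j/\gamma$, and (2.2) follows. ∎

The following inequality is the key step. It controls a posterior at an arbitrary sample by its behavior at other samples, which we are free to choose typical.

**Lemma 2.1.4.** *Let $\pi_x(T)>0$. Let $\bar\eta_T$ be the mean of $\eta$ under $\pi_x(\cdot\mid T)$, and $\bar\eta(y)$ its mean under $\pi_y$. For every sample $y$,*
$$\log\pi_x(T)\le\langle\bar\eta_T-\bar\eta(y),\,x-y\rangle.$$

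Proof: Let $M(x)=\int e^{\langle\eta,x\rangle-\psi}d\pi$. Jensen's inequality gives
$$\frac{M(y)}{M(x)}=\int e^{\langle\eta,y-x\rangle}d\pi_x\ge\pi_x(T)e^{\langle\bar\eta_T,y-x\rangle},\qquad \frac{M(x)}{M(y)}\ge e^{\langle\bar\eta(y),x-y\rangle}.$$
Multiply the two inequalities. ∎

**Theorem 2.1.5.** *In model (N) or (B), let $\Gamma$ be any family with $\rho=\rho(\Gamma)<\infty$. Then $S(x)$ is bounded for every $x$, and for every $\theta\in\Theta$,*
$$E_\theta\ \sup_{\pi\in\Gamma}\int|s-\theta|^2\,\pi_X(ds)\ \le\ C\min\{D^2,\ \rho+w(\sqrt\rho)\}.$$
*The same bound holds for the risk of $\delta_M$ and of every other selection.*

Proof: Put $a=\sqrt\rho$, which is positive because the $P_\theta$ are mutually absolutely continuous. The bound $D^2$ is trivial, so assume $D>4a$. Fix $\theta\in\Theta$, $\pi\in\Gamma$ and a sample $x=\theta+z$.

Let $u\in\Theta$ and $t=|u-\theta|$. Let $T=\Theta\cap B(u,\lambda t)$, where $\lambda\in(0,1)$ is a small constant, and suppose $\pi_x(T)>0$. The midpoint $\theta'=(\theta+u)/2$ lies in $\Theta$. Draw $Y=\theta'+Z'$ from $P_{\theta'}$, and put $\bar\eta=E\bar\eta(Y)$. Since $x-Y=-(u-\theta')+z-Z'$, averaging Lemma 2.1.4 over $Y$ gives
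$$\log\pi_x(T)\le-\langle\bar\eta_T-\bar\eta,u-\theta'\rangle+\langle\bar\eta_T-\bar\eta,z\rangle+E\langle\bar\eta(Y)-\eta(\theta'),Z'\rangle. \tag{2.4}$$

We have $|\bar\eta_T-\eta(u)|\le C\lambda t$, and Lemma 2.1.3 gives $|\bar\eta-\eta(\theta')|\le Cb$. By Lemma 2.1.1(i), the first term in (2.4) is at most $-t^2/4+Ct(\lambda t+b)$.

For the second term, subtract $\eta(\theta)$ from both means and use the definition of $H_\theta$. On $T$ we have $|s-\theta|\le2t$, while $E\int|s-\theta|^2d\pi_Y\le t^2/2+Cb^2$. The second term is thus at most
$$2H_\theta(z)+\tfrac1{40}\big(4t^2+t^2/2+Cb^2\big)\le2H_\theta(z)+t^2/8+Cb^2.$$

The third term is at most $EH_{\theta'}(Z')+\frac1{40}E\int|s-\theta'|^2d\pi_Y\le Cb^2$.

Fix $\lambda$ so that $C\lambda\le1/32$, and use $Ctb\le t^2/32+C'b^2$. We obtain
$$\pi_x\big(B(u,\lambda|u-\theta|)\big)\le\exp\{2H_\theta(z)+Cb^2-|u-\theta|^2/16\}. \tag{2.5}$$

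Now let $r\ge4a/\lambda$. By Lemma 2.1.2(ii), the shell $\{s\in\Theta:r\le|s-\theta|\le2r\}$ is covered by at most $e^{Ca^2}$ balls of radius $\lambda r$ centered in the shell. Apply (2.5) to these balls and sum over the shells with inner radii $r,2r,4r,\dots$. Since $r\ge c$ and $b\ge c$,
$$\pi_x(|s-\theta|\ge r)\le\exp\{2H_\theta(z)+Cb^2-r^2/16\}.$$
After enlarging $C$, this is also true for $r<4a/\lambda$. Integrating the tail gives
$$\int|s-\theta|^2\,\pi_x(ds)\le32H_\theta(z)+Cb^2.$$
The right side is finite and does not involve $\pi$. Take the supremum over $\Gamma$ and apply Lemma 2.1.2(iv). The assertion about selections follows by convexity. ∎

**Corollary 2.1.6.** *If $\Theta$ has dimension $k$, every selection satisfies $\rho(\delta)\le C\sqrt k\,\rho(\Gamma)$.*

Proof: If $D\le4a$, then $\rho(\delta)\le16a^2$. Otherwise $a\ge c$, so $w(a)\le a\sqrt k\le Ca^2\sqrt k$. ∎

**2.2. Localized Contamination.** We now show that the width term is needed on every parameter set and around every prior of finite maximum risk.

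**Theorem 2.2.1.** *In model (N) or (B), let $\pi_0$ be any prior with $\rho=\rho(\delta_{\pi_0})<\infty$. There is a convex family $\Gamma$ containing $\pi_0$, consisting of proper priors if $\pi_0$ is proper, such that*
$$\rho(\Gamma)\le C\rho\qquad\text{and}\qquad\rho(\delta_M)\ge c\min\{D^2,\ \rho+w(\sqrt\rho)\}.$$

The contamination must be light enough to harm no single Bayes rule. The next lemma supplies the right weight. Write $a=\sqrt\rho$, $\delta_0=\delta_{\pi_0}$, $m_0=m_{\pi_0}$, and
$$\ell_\theta=\log\frac{m_0(X)}{p_\theta(X)},\qquad F(\theta)=E_\theta\ell_\theta.$$

**Lemma 2.2.2.** *For $\theta,\theta'\in\Theta$, we have $\operatorname{Var}_\theta\ell_\theta\le Ca^2$ and $|F(\theta)-F(\theta')|\le Ca|\theta-\theta'|$.*

Proof: In (N), $\ell_\theta=\log m_0(\theta+Z)-\log\varphi(Z)$, where $\varphi$ is the standard normal density. Its gradient in $Z$ is $\delta_0(X)-\theta$, so the Gaussian Poincaré inequality bounds its variance by $a^2$. Its gradient in $\theta$, with $Z$ fixed, is $\delta_0(X)-\theta-Z$. The mean of this vector has norm at most $a$. Integrate along the segment from $\theta$ to $\theta'$.

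In (B), changing $X_j$ changes $\ell_\theta$ by $\pm(\operatorname{logit}\mu_j-\operatorname{logit}\theta_j)$, with $\mu_j$ as in (2.3). Now $\mu_j$ lies between the two possible values of $\delta_{0,j}$, and each has conditional probability at least $\gamma$. Hence $\sum_jE(\mu_j-\theta_j)^2\le a^2/\gamma$, and the Efron–Stein inequality gives the variance bound. The derivative of $F$ in a unit direction is the covariance of $\ell_\theta$ with the score in that direction. That score has variance at most $C$, so the derivative is at most $Ca$ in absolute value. ∎

Proof of Theorem 2.2.1: Put $t=c_0\min\{D,\sqrt{w(a)}\}$. We will choose first a small constant $c_0\le1/4$ and then a large constant $C_0\ge60$. If $t\le C_0a$, the family $\{\pi_0\}$ suffices.

Suppose then that $t>C_0a$. This implies $D>4a$, so $a\ge c$ and $t\ge cC_0$. Choose $\theta_1\in\Theta$ so that $T=\Theta\cap B(\theta_1,a)$ has $W(T)\ge w(a)/2$. Since $t\le D/4$, there is $\theta_0\in\Theta$ with $|\theta_0-\theta_1|=t$. Define
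$$\Gamma=\{\pi_0+e^{F(\theta_1)}q:\ q\text{ a nonnegative measure on }T\text{ of mass at most }1\}.$$
Its Bayes rules have the form
$$\delta_\pi=(1-\alpha)\delta_0+\alpha\delta_q,\qquad \alpha=\frac{L_q}{1+L_q},\qquad L_q=e^{F(\theta_1)}\frac{m_q}{m_0}, \tag{2.6}$$
where $\delta_q\in T$.

*The individual Bayes rules.* Fix $\theta\in\Theta$ and $q$, and let $r=|\theta-\theta_1|$. By (2.6),
$$R(\theta,\delta_\pi)\le a^2+(r+a)^2E_\theta\alpha.$$
This is at most $Ca^2$ if $r\le C_0a$. For $r>C_0a$, consider the event
$$\Omega=\{\langle\theta_1-\theta,X-\theta\rangle\le r^2/4,\ \ \ell_\theta\ge F(\theta)-r^2/32\}.$$
In both models, $P_s(\langle v,X-s\rangle\ge y)\le e^{-y^2/(2|v|^2)}$ for $y>0$. Together with Lemma 2.2.2 and Chebyshev's inequality, this gives
$$P_\theta(\Omega^c)\le e^{-r^2/32}+Ca^2/r^4.$$
For $s\in T$ we have $\langle\theta_1-\theta,s-\theta\rangle\ge3r^2/4$, so $P_s(\Omega)\le e^{-r^2/8}$.

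If $C_0$ is large, Lemma 2.2.2 gives $F(\theta_1)-F(\theta)\le r^2/32$. On $\Omega$, therefore, $\alpha\le L_q\le e^{r^2/16}m_q/p_\theta$. It follows that
$$E_\theta\alpha\le P_\theta(\Omega^c)+e^{r^2/16}\int P_s(\Omega)\,q(ds)\le2e^{-r^2/32}+Ca^2/r^4\le C/r^2.$$
Thus $R(\theta,\delta_\pi)\le a^2+C\le Ca^2$. This proves $\rho(\Gamma)\le C\rho$.

*The epicenter.* Work under $P_{\theta_0}$. If $q$ is a unit mass at $s\in T$, then
$$\log L_q=F(\theta_1)-\ell_{\theta_0}+\langle\eta(s)-\eta(\theta_0),Z\rangle-\mathrm{KL}(P_{\theta_0}\|P_s).$$
Since $T\subset B(\theta_0,2t)$, the maximum of this expression over $s\in T$ is at least
$$U=F(\theta_1)-\ell_{\theta_0}+\max_{s\in T}\langle\eta(s)-\eta(\theta_0),Z\rangle-Ct^2.$$
Lemmas 2.1.1 and 2.2.2 give $EU\ge cw(a)-Ct^2$ and $\operatorname{Var}U\le Ct^2$, with constants independent of $c_0$ and $C_0$. Choose $c_0$ so that $EU\ge2t^2$. For large $C_0$ we then have $P(U<t^2)\le C/t^2\le1/4$ and $e^{t^2}\ge9$. Also $P(|\delta_0(X)-\theta_0|>2a)\le1/4$.

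So with probability at least $1/2$, we have $|\delta_0(X)-\theta_0|\le2a$ and some member of $\Gamma$ has $\alpha\ge0.9$. On this event, (2.6) places $S(X)$ within $2a$ of the segment $[\theta_0,\theta_1]$. Hence $\operatorname{rad}S(X)\le t/2+2a$. Moreover, $S(X)$ contains a point at distance at least $0.9t-2a$ from $\theta_0$. Consequently
$$|\delta_M(X)-\theta_0|\ge0.4t-4a\ge t/3,$$
and $R(\theta_0,\delta_M)\ge t^2/18$. ∎

Remark: Every mixture of members of this family is again a member. A hierarchical Bayesian using any probability distribution on $\Gamma$ thus keeps risk at most $C\rho$. The loss comes from choosing among the priors after seeing $X$. The same proof gives the lower bound for the empirical Bayes rule that maximizes $m_\pi(X)$ over $\Gamma$, since that rule maximizes $\alpha$.

**Corollary 2.2.3.** *Consider a sequence of problems of type (N), or of type (B) with $\gamma$ fixed, having compact convex parameter sets. Let $\rho_n^*$, $D_n$ and $w_n$ be their minimax risks, diameters and local widths. The following are equivalent.*

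*(a) Whenever $\rho(\Gamma_n)=O(\rho_n^*)$, the epicenters have maximum risk $O(\rho_n^*)$.*

*(b) $\min\{D_n^2,\ w_n(\sqrt{\rho_n^*})\}=O(\rho_n^*)$.*

Proof: Theorem 2.1.5 and (1.2) show that (b) implies (a). On a compact set there is a least favorable prior, and its Bayes rule is minimax. Applying Theorem 2.2.1 to it gives the converse. ∎

**2.3. The Families $\Gamma_p$.** The preceding family was built to be unfavorable. We now identify the epicenter for families in common use.

Assume model (N) with $\Theta=K\times\mathbb R$, where $K\subset\mathbb R^{d-1}$ is closed and convex. After a rotation, this covers every convex regression model with a free intercept. Write $s=(\tau,u)$ and $x=(y,v)$, and put
$$L(s)=e^{-|x-s|^2/2},\qquad L_0(\tau)=e^{-|y-\tau|^2/2}.$$
Fix $\kappa>0$. For $p=1$, let $\pi_0$ be any probability measure on $\Theta$, and set
$$\Gamma_1=\{\pi_0+\kappa q:\ q\text{ a probability measure on }\Theta\},\qquad J(x)=-\log\int L\,d\pi_0.$$
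This is $\varepsilon$-contamination with $\kappa=\varepsilon/(1-\varepsilon)$.

For $1<p\le\infty$, let $\pi_0$ be the product of a log-concave probability measure $\nu$ on $K$ and Lebesgue measure on $\mathbb R$. Set
$$\Gamma_p=\{(1+g)\pi_0:\ g\ge0,\ \|g\|_{L^p(\pi_0)}\le\kappa\},\qquad J(x)=-\log\int L_0\,d\nu.$$

Let $\beta\in[1,\infty]$ be the exponent conjugate to $p$. For $\beta<\infty$, let $\delta^{(\beta)}(x)$ be the mean of the probability measure $Q_\beta$ proportional to $L^\beta\pi_0$. Let $\delta^{(\infty)}(x)$ be the maximum likelihood estimate, which is the projection of $x$ on $\Theta$.

**Theorem 2.3.1.** *In this setting, for $1\le p\le\infty$ and every $x$, the epicenter for $\Gamma_p$ satisfies*
$$|\delta_M(x)-\delta^{(\beta)}(x)|^2\le C_\kappa+3\log(1+J(x)),$$
*where $C_\kappa$ depends only on $\kappa$. For $p=\infty$, $\delta_M=\delta_{\pi_0}$ exactly.*

We use a theorem of Hargé (2004). If a probability measure $Q$ with mean $\mu$ has a log-concave density relative to a normal law with covariance $I/\beta$, then
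$$\int f(s-\mu)\,Q(ds)\le Ef(\xi/\sqrt\beta)\quad\text{for all convex }f. \tag{2.7}$$
This applies to $Q_\beta$. If $\nu$ is degenerate, apply it on the affine hull of the support and add the missing normal coordinates by Jensen's inequality.

Proof of Theorem 2.3.1: Fix $x$. Write $\mu=\delta^{(\beta)}(x)$, $\Delta=\delta_{\pi_0}(x)-\mu$ and $m=\int L\,d\pi_0$. Define
$$\Lambda=\frac{L(\mu)}m,\ \ \kappa'=\kappa\quad(p=1);\qquad\Lambda=\frac{\|L_0\|_{L^\beta(\nu)}}{\|L_0\|_{L^1(\nu)}},\ \ \kappa'=\frac\kappa{\sqrt{2\pi}}\quad(p>1),$$
and put $A=\kappa'\Lambda$.

*Step 1.* We show that
$$|\Delta|^2/2\le\log\Lambda\le J(x). \tag{2.8}$$
The second inequality holds because $L\le1$ and $L_0\le1$.

For $p=1$, the projection property gives
$$L(s)\le L(\mu)e^{-|s-\mu|^2/2}\quad(s\in\Theta), \tag{2.9}$$
with equality on the line through $\mu$ in the last coordinate direction $e_d$. Hence the posterior mean of $e^{|s-\mu|^2/2}$ under $\pi_0$ is at most $\Lambda$. Jensen's inequality gives (2.8).

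For $p>1$, (2.7) gives $\int e^{\beta\langle\Delta,s-\mu\rangle}dQ_\beta\le e^{\beta|\Delta|^2/2}$. The variational formula for relative entropy then gives $\mathrm{KL}(Q_1\|Q_\beta)\ge\beta|\Delta|^2/2$. The last coordinate of $\Delta$ is zero, so the same argument applies to the $\tau$-marginals $Q_1'$ and $Q_\beta'$. Thus
$$\frac\beta2|\Delta|^2\le\mathrm{KL}(Q_1'\|Q_\beta')=(1-\beta)\int\log L_0\,dQ_1'-\log\|L_0\|_1+\beta\log\|L_0\|_\beta\le\beta\log\Lambda.$$
The last step uses $\int\log L_0\,dQ_1'-\log\|L_0\|_1=\mathrm{KL}(Q_1'\|\nu)\ge0$.

*Step 2.* For a unit vector $e$, let $h(e)=\sup_{\pi\in\Gamma_p}\langle e,\delta_\pi(x)-\mu\rangle$. Clear the denominator of the posterior mean and use $L^p$ duality. This shows that $h(e)\le t$ if and only if
$$\langle e,\Delta\rangle-t+\frac\kappa m\big\|(\langle e,s-\mu\rangle-t)_+L(s)\big\|_\beta\le0. \tag{2.10}$$
The norm is that of $L^\beta(\pi_0)$ for $p>1$, and the supremum over $\Theta$ for $p=1$. In the latter case, taking the positive part changes nothing, because the function tends to zero along a line in $\Theta$.

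Define
$$G(t)=\big\|(z-t)_+e^{-z^2/2}\big\|_{L^\beta(\mathbb R,\,dz)}.$$
By (2.7) or (2.9), the last term on the left of (2.10) is at most $AG(t)$. Equality holds for $e=\pm e_d$.

The function $G$ is positive, convex and nonincreasing. So $t\mapsto t-AG(t)$ has an increasing convex inverse $\Psi$ on $\mathbb R$, and
$$h(e)\le\Psi(\langle e,\Delta\rangle),\quad\text{with equality for }e=\pm e_d.$$
Let $r=\Psi(0)$, so that $r=AG(r)>0$. Convexity of $\Psi$ gives
$$\operatorname{rad}S(x)\ge\tfrac12\{h(e_d)+h(-e_d)\}\ge r.$$
On the other hand, $S(x)\subset B(\mu,\Psi(|\Delta|))$. By (1.1),
$$|\delta_M(x)-\mu|^2\le\Psi(|\Delta|)^2-r^2. \tag{2.11}$$
For $p=\infty$ we have $\Delta=0$, which proves the exact identity.

*Step 3.* For $t\ge0$, write $G(t)=e^{-t^2/2}G_0(t)$, where $G_0(t)$ is the $L^\beta(0,\infty)$ norm of $ze^{-z^2/2-tz}$. This function is decreasing, and
$$e^{-2}(1+t)^{-2}\le G_0(t)\le1.$$
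For the lower bound, restrict to $1\le(1+t)z\le2$. For the upper bound, note that the $L^1$ and $L^\infty$ norms are both at most 1. Hence
$$re^{r^2/2}\le A\le e^2(1+r)^3e^{r^2/2}. \tag{2.12}$$
With (2.8), this gives $|\Delta|^2\le r^2+N$, where $N=4+6\log(1+r)+2|\log\kappa'|$.

Take $t=\sqrt{r^2+N}+re^{-N/2}$. Then
$$AG(t)=r\,\frac{G(t)}{G(r)}\le re^{-N/2}\le t-|\Delta|,$$
so $\Psi(|\Delta|)\le t$. Since $1+r\le e^{N/6}$,
$$t^2-r^2\le N+2\sqrt N\,e^{-N/6}+e^{-2N/3}\le N+3.$$
Finally, (2.12) and (2.8) give $r^2\le\max\{1,\ 2|\log\kappa'|+2J(x)\}$. Thus $N+3\le C_\kappa+3\log(1+J(x))$, and (2.11) completes the proof. ∎

Remark: Zen and DasGupta doubted that such estimates would be Bayes for a fixed prior outside the Binomial problem. The case $p=\infty$ gives nonconjugate, asymmetric examples in every dimension $d\ge2$ in which the epicenter is the generalized Bayes rule of a member of the family.

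**2.4. Families with a Dominated Epicenter.** Theorem 2.2.1 concerns maximum risk. The next two theorems compare entire risk functions.

**Theorem 2.4.1.** *In model (N) with $\Theta=\mathbb R^d$ and $d\ge3$, there is a convex family of improper priors such that every $\delta_\pi$ is admissible and dominates $X$, while $\delta_M(X)=X+v$ for a fixed vector $v\ne0$.*

Proof: Let $h(|x|)$ be the marginal density for the harmonic prior $|s|^{2-d}ds$. It is smooth and strictly superharmonic, and Newton's theorem gives
$$-h'(r)=(d-2)r^{1-d}P(|\xi|\le r).$$
In particular, $h(r)\le r^{2-d}$, and $h'/h$ is bounded and tends to zero at infinity. For a large $\lambda>1$, put
$$m(x)=h(|x|)+h(|x/\lambda-e_1|),\qquad g=\nabla\log m.$$
The second summand is the marginal of a multiple of $|s-\lambda e_1|^{2-d}ds$ convolved with $N(0,(\lambda^2-1)I)$. So $m$ is the marginal of a prior.

Let $\Gamma$ consist of the finite convex combinations of translates of this prior. Mixtures of this kind were studied by George (1986). Each has a strictly superharmonic marginal, of order $O(|x|^{2-d})$, with bounded logarithmic gradient. These properties imply that its Bayes rule has risk below $d$ everywhere (Stein (1981)) and is admissible (Brown (1971)).

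For every $x$, the set $S(x)-x$ lies between $g(\mathbb R^d)$ and its convex hull. Thus $\delta_M(x)=x+v$, where $v$ is the epicenter of $g(\mathbb R^d)$. It remains to show that $v\ne0$.

The function $g$ vanishes at infinity, so $|g|$ attains its maximum. With $r=|x|$, we have $|g(x)|\le|h'(r)|/h(r)+O(1/\lambda)$ uniformly in $x$. Also, as $\lambda\to\infty$,
$$g(x)\to\frac{h'(r)}{h(r)+h(1)}\,\frac xr$$
locally uniformly. The limit vanishes only at the origin. For large $\lambda$, all maximizers of $|g|$ therefore lie in a fixed compact annulus not containing 0. Uniformly on that annulus, Taylor expansion gives
$$\log|g(x)|=\log\frac{|h'(r)|}{h(r)+h(1)}-\frac{|h'(1)|}{\lambda}\,\frac{x_1}r\Big\{\frac1{|h'(r)|}+\frac r{h(r)+h(1)}\Big\}+O(\lambda^{-2}).$$
Comparing a maximizer $x$ with the point $-re_1$ shows that $x_1/r=-1+O(1/\lambda)$. Hence $\langle g(x),e_1\rangle>0$ at every maximizer when $\lambda$ is large.

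So all points of the compact set $g(\mathbb R^d)\cup\{0\}$ that are farthest from the origin have positive first coordinate. Moving the center slightly from 0 toward $e_1$ reduces the maximum distance. Therefore $v\ne0$. ∎

**Theorem 2.4.2.** *In model (N), let $\Theta=K\times\mathbb R$, where $K$ is the unit ball of $\mathbb R^{d-1}$. For all sufficiently large $d$ there is a convex family of proper priors such that*
$$R(\theta,\delta_\pi)\le C\quad\text{and}\quad R(\theta,\delta_M)\ge c\sqrt d\qquad\text{for all }\theta\in\Theta,\ \pi\in\Gamma.$$

Proof: Let $\lambda(du)=\frac12e^{-|u|}du$, and let $\lambda_t$ be its restriction to $[t,\infty)$. Write $[\tau]$ for the unit mass at $\tau$. Take for $\Gamma$ all finite sums
$$\pi=[0]\times\lambda+\sum_iq_i\,[\tau_i]\times\lambda_{t_i},\qquad\tau_i\in K,\quad t_i\in\mathbb R,\quad q_i\ge0,\quad\sum_iq_i\le1.$$
Write $X=(Y,V)$. Let $P$ be the posterior of $u$ given $V$ under $\lambda$, and let $\mu$ be its mean. Since $e^{|V|-|u|}$ lies between $e^{-|u-V|}$ and $e^{|u-V|}$,
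$$\int|u-V|\,dP\le C,\qquad P[V+h,\infty)\ge ce^{-h^2}\quad(h\ge0). \tag{2.13}$$

Put $L_i=\exp\{\langle\tau_i,Y\rangle-|\tau_i|^2/2\}$. The last coordinate of $\delta_\pi(X)$ exceeds $\mu$ by
$$\frac{\sum_iq_iL_i\int_{t_i}^\infty(u-\mu)\,dP}{1+\sum_iq_iL_iP[t_i,\infty)}\ \in\ \Big[0,\ C\sum_iq_iL_i\Big]. \tag{2.14}$$
We have $E_\theta L_i^2\le e^3$ and $|\mu-V|\le C$. The first $d-1$ coordinates contribute at most 4 to the loss. Hence $R(\theta,\delta_\pi)\le C$.

Let $h^*$ be the supremum of (2.14) over $\Gamma$. Choose a single term with $q_1=1$, $\tau_1=Y/|Y|$ and $t_1=V+h$, where $h^2=(|Y|-C)_+$ and $C$ is large. If $h>0$, (2.13) gives $L_1P[t_1,\infty)\ge1$, so (2.14) is at least $(t_1-\mu)/2$. In all cases, then, $h^*\ge\frac12|Y|^{1/2}-C$.

The set $S(X)$ lies within distance 1 of the segment from $(0,\mu)$ to $(0,\mu+h^*)$. Its radius is thus at most $h^*/2+1$. Its closure contains a point with last coordinate $\mu+h^*$. So the last coordinate of $\delta_M(X)$ is at least
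$$\mu+h^*/2-1\ge V+\tfrac14|Y|^{1/2}-C.$$
Since $E_\theta|Y|^{1/2}\ge cd^{1/4}$, the bias of this coordinate is at least $cd^{1/4}-C$ at every $\theta$. ∎

By Corollary 2.1.6, no convex set in $\mathbb R^d$ and no family with $\rho(\Gamma)<\infty$ permits domination by a factor of larger order.

## 3. Risk Behavior

**Example 1 (Fixed dimension).** In both models, Corollary 2.1.6 proves the moral of Zen and DasGupta up to a constant factor whenever $\Theta$ has fixed dimension.

For their own problem, with $X\sim\mathrm{Bin}(n,\theta)$, $0\le\theta\le1$ and loss $(\delta-\theta)^2$, there is a direct argument that needs no $\gamma$. Each $\delta_\pi$ is nondecreasing, and $x$ is a median of Bin$(n,x/n)$ (Jogdeo and Samuels (1968)). Evaluating the risk at $\theta=x/n$ gives $|\delta_\pi(x)-x/n|^2\le2\rho(\Gamma)$. Every selection therefore satisfies
$$\sqrt{\rho(\delta)}\le\sqrt{2\rho(\Gamma)}+\frac1{2\sqrt n}.$$
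Lemma 2.1.4 takes the place of this monotonicity in higher dimensions. A related precedent is Brown's (1971) result that a generalized Bayes rule with bounded risk on $\mathbb R^d$ stays within a bounded distance of $X$.

**Example 2 (Nonparametric regression).** In (N), let $d=n$ and $\Theta=\{\theta:\sum_jj^{2\alpha}\theta_j^2\le n\}$, with $\alpha>0$ fixed. Then $D^2=4n$, and the minimax risk is $\rho^*\asymp n^{1/(2\alpha+1)}$ (Pinsker (1980)).

By symmetry and convexity, the supremum defining $w(t)$ is attained at the origin. The set $\Theta\cap B(0,t)$ lies between the ellipsoid with semiaxes $\min\{t,\sqrt n\,j^{-\alpha}\}$ and its dilation by $\sqrt2$. Hence
$$w(t)^2\asymp\sum_{j\le n}\min\{t^2,nj^{-2\alpha}\}.$$
Theorems 2.1.5 and 2.2.1 give the following orders for maximum risk divided by $n$. The last column is the worst case over families with $\rho(\Gamma)=O(\rho^*)$.

| Smoothness | Each Bayes rule | Epicenter, worst case |
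|---|---|---|
| $\alpha>1/2$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
| $\alpha=1/2$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |
| $\alpha<1/2$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-\alpha}$ |

The threshold is the one found by Birgé and Massart (1993) for minimum contrast estimators. On other sets robust Bayes can be much worse than maximum likelihood. In Theorem 2.4.2, for instance, the latter has risk at most 5.

**Example 3 (A normal base prior).** Take $\Theta=\mathbb R^d$ and the family $\Gamma_1$ around $\pi_0=N(0,\sigma^2I)$, with $\sigma$ and $\varepsilon$ fixed. Jensen's inequality gives $J(x)\le(|x|^2+d\sigma^2)/2$. By Theorem 2.3.1, $E|\delta_M(X)-X|^2=O(\log d)$ when $\theta\sim\pi_0$. The Bayes risk of $\delta_M$ under $\pi_0$ is thus $d(1+o(1))$, against $d\sigma^2/(1+\sigma^2)$ for the Bayes rule. To first order, the epicenter gains nothing from the prior, however small $\varepsilon>0$ is.

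For $1<p<\infty$ and $\nu=N(0,\sigma^2I)$, the rule $\delta^{(\beta)}$ is the generalized Bayes rule with $\sigma^2$ replaced by $\sigma^2p/(p-1)$. The epicenter is then close to a real Bayes rule, but for a prior outside the family.

## 4. Conclusion

In the two models studied, the worst cost of choosing among Bayes actions after seeing the data is determined by the geometry of the parameter set. It is the local mean width at the scale of the Bayes rules' own error, capped by the squared diameter. In fixed dimension this costs only a constant factor. In high dimension it can change the rate of convergence. The normal examples show further that admissibility and minimaxity of all the Bayes rules need not pass to the epicenter.

The lower bounds are attained by constructed families, and a particular family may do better. Convexity of $\Theta$ is used throughout, and the constants in (B) depend on $\gamma$. Theorem 2.3.1 locates the epicenter for $p<\infty$ only up to a logarithmic error, so it leaves the exact admissibility of those rules open.

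## References

1. Berger, J. and Berliner, L. M. (1986). Robust Bayes and empirical Bayes analysis with ε-contaminated priors, *Ann. Statist.*, **14**, 461–486.

2. Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators, *Probab. Theory Related Fields*, **97**, 113–150.

3. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

4. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

5. Chatterjee, S. (2014). A new perspective on least squares under convex constraint, *Ann. Statist.*, **42**, 2340–2381.

6. DasGupta, A. and Studden, W. J. (1989). Frequentist behavior of robust Bayes estimates of normal means, *Statist. Decisions*, **7**, 333–361.

7. DeRobertis, L. and Hartigan, J. A. (1981). Bayesian inference using intervals of measures, *Ann. Statist.*, **9**, 235–244.

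8. Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures, *Bernoulli*, **24**, 231–256.

9. George, E. I. (1986). Minimax multiple shrinkage estimation, *Ann. Statist.*, **14**, 188–205.

10. Gustafson, P. (1996). Local sensitivity of posterior expectations, *Ann. Statist.*, **24**, 174–195.

11. Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields*, **130**, 415–440.

12. Jafari Jozani, M. and Jafari Tabrizi, N. (2013). Intrinsic posterior regret gamma-minimax estimation for the exponential family of distributions, arXiv:1301.4628.

13. Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, *Ann. Math. Statist.*, **39**, 1191–1195.

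14. Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

15. Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints, *IEEE Trans. Inform. Theory*, **69**, 1244–1260.

16. Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission*, **16**, 120–133.

17. Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint, arXiv:2406.05911.

18. Ríos Insua, D., Ruggeri, F. and Vidakovic, B. (1995). Some results on posterior regret Γ-minimax estimation, *Statist. Decisions*, **13**, 315–331.

19. Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

20. Zen, M.-M. and DasGupta, A. (1993). Estimating a binomial parameter: is robust Bayes real Bayes?, *Statist. Decisions*, **11**, 37–60. Also Technical Report #90-63C, Department of Statistics, Purdue University.
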